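# Tight Bounds on the Price of Efficiency in Stochastic Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic combinatorial semi-bandit, an agent repeatedly selects a feasible subset of $K$ out of $L$ items and sees their random weights. CombUCB1 needs one call to an offline oracle per step, and its $\tilde O(\sqrt{KLn})$ regret is optimal on the worst feasible set. We determine how close an efficient algorithm can come to the minimax regret of the feasible set that it is actually given. If two solutions are disjoint, CombUCB1 is within a factor of $\tilde O(\sqrt{L/K})$, and we prove that no efficient algorithm improves the exponent $1/2$. Specifically, we construct feasible sets whose minimax regret is at most $K\sqrt n\,(L/K)^\varepsilon$, nearly the full-information rate, but on which efficient algorithms incur $\tilde\Omega(\sqrt{KLn})$ regret at every polynomial horizon $n\ge L/K$. This is unconditional for oracle algorithms, and it holds for all polynomial-time algorithms under the decisional Diffie–Hellman assumption. We also prove that approximating the minimax regret within $(L/K)^{1/2-\varepsilon}$ is NP-hard under randomized reductions, even when the offline problem is solvable in polynomial time. This exponent is optimal too.

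## 1 Introduction

In a *stochastic combinatorial semi-bandit* [12, 6], an agent repeatedly selects a feasible subset of $L$ items with random weights. It earns the total weight of the $K$ selected items and sees only their weights. Routing, matching and recommendation are standard examples. The number of feasible subsets is usually exponential, so practical algorithms rely on an *offline oracle*, which returns the best subset for given weights.

Kveton et al. [18] proved that CombUCB1, which calls the oracle once per step, has $O(\sqrt{KLn\log n})$ regret in $n$ steps. They also showed that every algorithm has $\Omega(\sqrt{KLn})$ regret on $L/K$ disjoint paths. So efficiency is essentially free on the worst feasible set. A user, however, has one particular feasible set, and its minimax regret may be smaller. How much smaller can it be? Can we recognize when it is smaller? Can an efficient algorithm take advantage of it?

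We answer the three questions with the optimal exponent of $L/K$. The minimax regret can be almost as small as $K\sqrt n$, as if all weights were observed. It is NP-hard to distinguish such feasible sets from those where $\sqrt{KLn}$ is tight. Finally, an efficient algorithm can be forced to incur nearly $\sqrt{KLn}$ regret even when it is promised that the minimax regret is nearly $K\sqrt n$. Thus CombUCB1 can be polynomially far from optimal, and its worst-case factor, as a function of $L/K$, is nevertheless the best that any efficient algorithm can guarantee.

Our analysis rests on the difference between finding an optimal solution and estimating its value. The total of the best $k$ among many options can be estimated from a random sample of the options. We apply this observation recursively on a tree and obtain nearly the full-information rate. We then add one hidden selection to every node. An agent that knows the selection simply tries it. An efficient agent must examine a constant fraction of the children to learn whether the selection is good, and these costs multiply along the tree. The offline problem stays easy, because a hidden selection can be decoded from any weights that make it strictly optimal.

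Section 2 defines the problem and our feasible sets, and Section 3 states the main result. Sections 4 and 5 bound the minimax regret from above and below. Section 6 derives the computational lower bounds. Sections 7 to 9 cover related work, extensions and open questions.

## 2 Setting

We follow the notation of [18]. The ground set $E$ has $L$ items, $\Theta\subseteq2^E$ is the *feasible set*, and its members are *solutions*. The weights $w_1,\dots,w_n$ are drawn i.i.d. from a distribution $P$ on $[0,1]^E$ with mean $\bar w$. Different items may be arbitrarily dependent. At time $t$, the agent chooses $A_t\in\Theta$ and observes $w_t(e)$ for $e\in A_t$. Let $f(A,w)=\sum_{e\in A}w(e)$, and let $\Delta_A=\max_{B\in\Theta}f(B,\bar w)-f(A,\bar w)$ be the *gap* of $A$. The regret and the minimax regret are
$$R(n)=\mathbb E\sum_{t=1}^n\Delta_{A_t},\qquad R^*(\Theta,n)=\inf_{\text{agent}}\ \sup_P R(n),$$
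where the infimum is over all agents that know $\Theta$ and $n$. The *price* of an agent on $\Theta$ is $\sup_PR(n)/R^*(\Theta,n)$.

We call $\Theta$ an *$(L,K)$ feasible set* if all its solutions have exactly $K$ items and some two of them are disjoint.

### 2.1 Efficient Agents

We consider two models. An *oracle agent* knows $L$, $K$ and $n$, and accesses $\Theta$ through an oracle that returns a maximizer of $f(\cdot,w)$ for any $w\in\mathbb R^E$. It must work with any such oracle, and only its oracle calls are counted.

A feasible set is *explicit* if it is given by a string of polynomial length from which a fixed polynomial-time algorithm solves the offline problem exactly, for all rational weights. A *polynomial-time agent* receives this string and may use it in any way. Agents may be randomized in both models.

### 2.2 Tree Problems

Fix a depth $D\ge1$. Throughout, $m$ is sufficiently large in terms of $D$, implicit constants depend only on $D$, and $o(1)$ refers to $m\to\infty$. Let $k=m^3$, let $q$ be a prime in $(k^2,2k^2]$, and let
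$$d=\lfloor k/(48\log_2q)\rfloor .$$

The items are the leaves of a complete tree of depth $D$. Every internal node has $2km$ children, indexed by $(\xi,i,a)\in\{0,1\}\times[k]\times[m]$. We call $\xi$ the *side*, $i$ the *row* and $a$ the *column*. A *word* is a vector $c\in[m]^k$. It defines the set of $2k$ children
$$B(c)=\{(\xi,i,c_i):\xi\in\{0,1\},\ i\in[k]\}.$$

Every internal node $v$ has a set of words $\mathcal H_v$. A *selection* at $v$ is a set of $2k$ children of one of two kinds:

- an *ordinary* selection has any $k+d$ children on one side and any $k-d$ on the other;
- a *special* selection is $B(c)$ for some $c\in\mathcal H_v$.

The only solution of a leaf is the leaf itself. A solution of an internal node is obtained by choosing a selection and taking the union of one solution of each selected child. The feasible set $\Theta(\mathcal H)$ consists of the solutions of the root. It is an $(L,K)$ feasible set with
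$$L=(2km)^D,\qquad K=(2k)^D,\qquad L/K=m^D .$$

We describe the sets $\mathcal H_v$ using two tables. Let $p$ be an integer with $2\le p\le e^{m/100}$. The tables are $\phi:[k]\times[m]\to\mathbb Z_q$ and $\psi:[k]\times[m]\to\mathbb Z_p$, where each $\phi(i,\cdot)$ is injective. The *syndrome*, *hash* and *tag* of a word are
$$\operatorname{syn}(c)=\Big(\sum_{i=1}^k i^j\phi(i,c_i)\Big)_{j=0}^{6d-1},\qquad \operatorname{hash}(c)=\sum_{i=1}^k\psi(i,c_i),\qquad \operatorname{tag}(c)=(\operatorname{syn}(c),\operatorname{hash}(c)).$$
Tags lie in the group $G=\mathbb Z_q^{6d}\times\mathbb Z_p$, and $|G|\le2^{k/4}$. A *tag class* is the set of all words with a given tag.

We always require that **all words in $\mathcal H_v$ have the same syndrome $y_v$**. Any $6d$ columns of the matrix $(i^j)$ are linearly independent. Therefore, distinct words with the same syndrome differ in more than $6d$ rows.

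*Random tables* are drawn uniformly and independently, subject to injectivity. The tables are *proper* if, for every row $i$ and every nonzero $(\beta,u)\in\mathbb Z_q\times\mathbb Z_p$,
$$\Big|\frac1m\sum_{a=1}^m\exp\Big(2\pi\sqrt{-1}\,\Big[\frac{\beta\phi(i,a)}q+\frac{u\psi(i,a)}p\Big]\Big)\Big|\le\frac14 . \tag{1}$$
Random tables are proper with probability $1-o(1)$, and then every tag class is nonempty (Lemmas 5 and 6 in Appendix B).

### 2.3 Offline Optimization

**Lemma 1.** *Given $\phi$ and $(y_v)$, the offline problem on $\Theta(\mathcal H)$ can be solved exactly in polynomial time, with at most two tests of the form "is $c\in\mathcal H_v$?" per node.*

*Proof.* We proceed from the leaves to the root. At node $v$, we know the optimal values of the children and need a selection with the largest total. The best ordinary selection is found by sorting, and we prefer it in ties.

Suppose that $B(c)$ is strictly better for some $c\in\mathcal H_v$. Let $T_\xi$ be the $k+d$ best children on side $\xi$. We claim that $|T_\xi\cap B(c)|>k-d$ for some $\xi$. Let $a_\xi$ be the total of the $k-d$ best children on side $\xi$, and let $b_\xi$ be the smallest value in $T_\xi$. If the claim fails, $B(c)$ has at least $d$ children outside $T_\xi$ on each side. Its total is then at most
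$$a_0+a_1+d(b_0+b_1)\le a_0+a_1+2d\max(b_0,b_1).$$
Some ordinary selection attains at least this total, a contradiction.

Fix a side $\xi$ as in the claim. Let $x_i=\phi(i,a)$ if $(\xi,i,a)$ is the only member of $T_\xi$ in row $i$, and let $x_i=0$ otherwise. Fewer than $d$ rows of $T_\xi$ miss their member of $B(c)$, and fewer than $2d$ members of $T_\xi$ lie outside $B(c)$. So the vector $(x_i-\phi(i,c_i))_i$ has fewer than $3d$ nonzero entries. Its image under the matrix $(i^j)$ is computable from $x$ and $y_v$.

Reed–Solomon syndrome decoding [20] recovers a vector with at most $3d$ nonzero entries from these $6d$ sums in polynomial time. Since $\phi(i,\cdot)$ is injective, we recover $c$. We run this procedure on both sides and test the at most two candidates. ∎

## 3 Summary of Main Results

Let $\lambda=5\log(Ln)$. Let $\eta$ be the largest power of two not exceeding $\sqrt{L/(Kn)}/(400\cdot28^D)$. Our results involve two rates:
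$$\begin{aligned}
R_{\rm low}(n)&=Km(130\lambda)^{2D}\sqrt{\lambda n}+1=O\big(K(L/K)^{1/D}\sqrt n\,\log^{2D+1}(Ln)\big),\\
R_{\rm high}(n)&=n\,d^D\eta/2=\Omega\big(\sqrt{KLn}/\log^DL\big).
\end{aligned}$$
The minimax regret of a tree problem is at most $R_{\rm low}$ if every $\mathcal H_v$ has at most one word (Theorem 2). It is at least $R_{\rm high}$ if every $\mathcal H_v$ contains a tag class (Theorem 3). Efficient algorithms cannot tell these cases apart (Theorems 4 to 6). Together, these facts give our main result.

**Theorem 1.** *On every $(L,K)$ feasible set and for every $n\ge KL$, the price of CombUCB1 is $O(\sqrt{(L/K)\log n})$, and $K\sqrt n$ approximates $R^*(\Theta,n)$ within the same factor. Conversely, for every $\varepsilon>0$ there are $c>0$ and an infinite sequence of pairs $(L,K)$, with $L/K$ of order $L^{1/4}$, along which the following hold.*

1. *Let $L/K\le n\le\exp(L^c)$. Every oracle agent that makes at most $\exp(L^c)$ calls has price at least $(L/K)^{1/2-\varepsilon}$ on some $(L,K)$ feasible set.*
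2. *Let $n\ge L/K$ be any polynomial in $L$. Under the decisional Diffie–Hellman assumption, every polynomial-time agent has price at least $(L/K)^{1/2-\varepsilon}$ on some explicit $(L,K)$ feasible set, for all large $L$.*
3. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates $R^*(\Theta,KL)$ within a factor of $(L/K)^{1/2-\varepsilon}$ on explicit $(L,K)$ feasible sets.*

Here approximation within a factor of $\gamma$ means finding an interval $[a,\gamma a]$ that contains the quantity.

*Proof.* Theorem 6 of [18] bounds the regret of CombUCB1 by $47\sqrt{KLn\log n}+(\pi^2/3+1)KL$. Proposition 1 below gives $R^*(\Theta,n)\ge K\sqrt n/32$. This proves the first statement.

For the converse, take $D>2/\varepsilon$. If $c$ is small enough and $n\le\exp(L^c)$, then $R_{\rm high}(n)/R_{\rm low}(n)>(L/K)^{1/2-\varepsilon}$ and $\exp(L^c)\le e^{m/200}$. The three claims follow from Theorems 4, 5 and 6. ∎

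## 4 Upper Bounds

In this section, we show that an agent that knows the special selections nearly attains the full-information rate.

**Theorem 2.** *Suppose that $|\mathcal H_v|\le1$ for all $v$. Then $R^*(\Theta(\mathcal H),n)\le R_{\rm low}(n)$ for all $n$. Given the words in $\mathcal H$, the agent that attains this bound runs in polynomial time.*

The agent is built from routines that both learn and estimate. Let $\mathcal F$ be a family of item sets of equal size. Its *value* is $\mu(\mathcal F)=\max_{A\in\mathcal F}f(A,\bar w)/|A|$.

A *routine* for $\mathcal F$ is called with a length $t\le n$. It chooses members $A_1,\dots,A_t$ of $\mathcal F$ in the next $t$ steps and then returns an estimate $\hat\mu\in[0,1]$. The call is *$\sigma$-accurate* if
$$\sum_{j=1}^t\Big(\mu(\mathcal F)-\frac{f(A_j,\bar w)}{|A_j|}\Big)\le m\sigma\sqrt t\qquad\text{and}\qquad|\hat\mu-\mu(\mathcal F)|\le\frac\sigma{\sqrt t}. \tag{2}$$
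We call the sum in (2) the *loss* of the call. The factor $m$ appears in the loss but not in the estimation error. Because of this, it is paid only once in the whole tree.

Let $\mathcal F_1,\dots,\mathcal F_b$ be families with a common set size, each with its own routine, and let $1\le s\le b$. Assume that $s=1$ or that the families use disjoint items. Let $\mathcal F$ consist of the unions of one member from each of $s$ of the families. Algorithm 1 is a routine for $\mathcal F$. It maintains accepted families $I$, undecided families $U$, and $r$ free places.

> **Algorithm 1** $\texttt{Select}(t)$, with parameter $\sigma\ge1$.
>
> 1. Set $I=\emptyset$, $U=[b]$, $r=s$ and $\theta=1$.
> 2. While $\theta\le t(s/b)^2$ and $g\theta\le t/(2\lambda)$, where $g=\lceil|U|/r\rceil$, run one phase:
>    - Cover $U$ by $g$ of its subsets of size $r$. Take them in turn, and call the routines in each subset in parallel with length $\theta$. Meanwhile, call each routine in $I$ once, with length $g\theta$.
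>    - Let $\hat\mu_i$ be the first estimate returned for $i\in U$ in this phase, and let $\hat\mu_{(r)}$ be the $r$-th largest of these. Move $i$ from $U$ to $I$ if $\hat\mu_i>\hat\mu_{(r)}+2\sigma/\sqrt\theta$. Delete $i$ from $U$ if $\hat\mu_i<\hat\mu_{(r)}-2\sigma/\sqrt\theta$.
>    - Set $r\leftarrow s-|I|$ and $\theta\leftarrow4\theta$.
> 3. Draw a uniformly random $S\subseteq U$ of size $r$. Call the routines in $I\cup S$ for all remaining steps, and let $\hat\mu_i$ be their estimates.
> 4. Return
> $$\frac1s\Big[\sum_{i\in I}\hat\mu_i+\int_0^1\min\Big(r,\ \frac{|U|}r\,\big|\{i\in S:\hat\mu_i>x\}\big|\Big)\,dx\Big].$$

Let $U_x=\{i\in U:\mu(\mathcal F_i)>x\}$. We say that the sample $S$ is *balanced* if
$$\Big|\sqrt{|S\cap U_x|}-\sqrt{r|U_x|/|U|}\Big|\le\sqrt\lambda\qquad\text{for all }x. \tag{3}$$

**Lemma 2.** *Suppose that $b\le2ms$ and $b^3\le27s^4$. Given the past, $S$ is balanced with probability at least $1-2be^{-\lambda}$. If $S$ is balanced and all calls made by* $\texttt{Select}$ *are $\sigma$-accurate, then the call to* $\texttt{Select}$ *is $130\lambda\sigma$-accurate.*

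*Proof.* See Appendix A.1. ∎

*Proof of Theorem 2.* The routine of a leaf chooses that leaf and returns its average weight. By Hoeffding's inequality, a call is $\sqrt\lambda$-accurate with conditional probability at least $1-2e^{-2\lambda}$.

Consider a node whose children have routines with target accuracy $\sigma$. For each side and each $s\in\{k-d,k+d\}$, apply $\texttt{Select}$ to the $b=km$ children on that side. Lemma 2 applies because $s\ge k/2$ and $b^3=k^4$.

Accuracy is preserved when we run routines on disjoint items in parallel and average their estimates in proportion to set sizes. So we obtain a routine with accuracy $130\lambda\sigma$ for each of the two types of ordinary selections. In the same way, we obtain one for the special selection, if it exists. We combine these routines by $\texttt{Select}$ with $s=1$ and $b\le3$. The node then has accuracy $(130\lambda)^2\sigma$, and the root has accuracy $(130\lambda)^{2D}\sqrt\lambda$.

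The agent calls the root with length $n$. Each leaf routine, and each of the five copies of $\texttt{Select}$ at an internal node, is called at most $n$ times. This gives at most $2Ln$ calls. So the probability that some leaf call is inaccurate or some sample is unbalanced is at most $4L^2ne^{-\lambda}\le1/(Kn)$. This event contributes at most $1$ to the regret. Outside it, the sum of the gaps is $K$ times the loss in (2). ∎

## 5 Lower Bounds

We start with a standard bound, which holds even if all weights are observed.

**Proposition 1.** *Every $(L,K)$ feasible set satisfies $R^*(\Theta,n)\ge K\sqrt n/32$.*

*Proof.* Let $A$ be a solution that is disjoint from another solution. Give all items in $A$ one common Bernoulli weight with mean $1/2\pm\delta$, where $\delta=1/(8\sqrt n)$. Give all other items weight $1/2$. The gap of $B$ is $\delta(K-|A\cap B|)$ in the first instance and $\delta|A\cap B|$ in the second. The Kullback–Leibler divergence between the two runs is at most $16n\delta^2$, so their total variation distance is at most $1/2$. Hence the two regrets sum to at least $Kn\delta/2$. ∎

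Now we define the *planted instance* for proper tables and tags $\tau_v\in G$, one for each internal node. The syndrome part of $\tau_v$ is $y_v$.

Every node is *good* or *bad*, and the root is good. From the root down, each internal node $v$ draws a word $z_v$:

- if $v$ is good, $z_v$ is uniform on the tag class of $\tau_v$;
- if $v$ is bad, $z_v$ is uniform on $[m]^k$.

In both cases, the good children of $v$ are those in $B(z_v)$. Given the labels, the weights are independent Bernoulli variables, with mean $1/2+\eta$ at good leaves and $1/2$ at bad leaves. We assume that $n\ge L/K$, so that $\eta\le1/400$.

The instance is *regular* if, at every bad node $v$, the word $z_v$ differs in at least $d$ rows from each word with syndrome $y_v$.

**Lemma 3.** *The planted instance is regular with probability $1-o(1)$. Suppose that it is regular and that $z_v\in\mathcal H_v$ for every good $v$. Then every solution whose selection at the root is not $B(z_{\rm root})$ has gap at least $d^D\eta$.*

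*Proof.* By Lemma 6, a uniform word has a given syndrome with probability at most $2q^{-6d}$. At most $(km)^d$ words differ from a given word in fewer than $d$ rows. So regularity fails with probability at most $2L(km)^dq^{-6d}=o(1)$.

We prove by induction that all bad nodes of height $j$ have the same optimal return, and that all good nodes exceed it by exactly $d^j\eta$. This is clear at the leaves. At an internal node, the best return of a selection depends only on its number of good children.

The best ordinary selection has $2k-d$ good children. A word $c\in\mathcal H_v$ other than $z_v$ differs from $z_v$ in at least $d$ rows. This follows from regularity if $v$ is bad, and from equality of syndromes if $v$ is good. So $B(c)$ has at most $2k-2d$ good children. The selection $B(z_v)$ has $2k$ good children, and it is available exactly when $v$ is good. This proves the induction step and the claim about the root. ∎

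A *strategy* knows the tables and tags, adaptively samples the weights of leaves one at a time, and outputs a word. The next lemma is the main step in all our lower bounds for tree problems.

**Lemma 4.** *In the planted instance, a strategy that takes at most $Kn$ samples outputs $z_{\rm root}$ with probability at most $1/8$.*

*Proof.* The full proof is in Appendix A.2. The likelihood ratio for the label of a node stays close to one until the strategy has learned about half of its rows. Learning about one row costs as much as learning the labels of $\Omega(m)$ children. So each level multiplies the number of required samples by $\Omega(km)$, starting from $\Omega(1/\eta^2)$ at a leaf. ∎

The *hit rate* of an agent is the probability that its selection at the root is $B(z_{\rm root})$ in a uniformly random step. An agent takes $Kn$ samples, so Lemma 4 bounds its hit rate whenever its input depends on the instance only through the tables and tags. If $z_v\in\mathcal H_v$ at all good nodes, then Lemma 3 gives
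$$\text{hit rate}\le\tfrac14\quad\Longrightarrow\quad\mathbb E\,R(n)\ge\big(\tfrac34-o(1)\big)\,n\,d^D\eta\ge R_{\rm high}(n), \tag{4}$$
where the expectation is over the instance.

**Theorem 3.** *Suppose that the tables are proper and every $\mathcal H_v$ contains a tag class. Then $R^*(\Theta(\mathcal H),n)\ge R_{\rm high}(n)$ for all $n\ge L/K$.*

*Proof.* Use the planted instance with these tags, and apply Lemma 4 and (4). ∎

## 6 Computational Lower Bounds

Our next two theorems use the following experiment. Draw random tables and an independent uniform word $c_v$ for each internal node. Let $\Theta_{\rm easy}$ be the tree problem with $\mathcal H_v=\{c_v\}$. Generate labels and weights as in Section 5, with $z_v=c_v$ at good nodes and a fresh uniform word at bad nodes.

Given the tables and the tags $\tau_v=\operatorname{tag}(c_v)$, the words $c_v$ are independent and uniform on their tag classes. So, conditionally, this is the planted instance. The tables are proper with probability $1-o(1)$. Hence (4) holds for $\Theta_{\rm easy}$, and Lemma 4 implies:

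(★) *An agent whose input is a randomized function of the tables and tags has hit rate at most $1/8+o(1)$.*

**Theorem 4.** *Let $n\ge L/K$. For every oracle agent that makes at most $e^{m/200}$ calls, there are an $(L,K)$ feasible set $\Theta$ and a distribution $P$ such that*
$$R^*(\Theta,n)\le R_{\rm low}(n)\qquad\text{and}\qquad R(n)\ge R_{\rm high}(n).$$

*Proof.* Let $p=\lfloor e^{m/100}\rfloor$. Let $\Theta_{\rm hard}$ be the tree problem in which $\mathcal H_v$ is the whole tag class of $c_v$. Run the agent on both $\Theta_{\rm easy}$ and $\Theta_{\rm hard}$, with the same weights and the same internal randomness. In both runs, implement the oracle by Lemma 1.

The tables and tags determine $\Theta_{\rm hard}$ and its oracle, so (★) applies to the second run. The two runs coincide unless the first one tests, at some node $v$, a word $c\ne c_v$ with $\operatorname{hash}(c)=\operatorname{hash}(c_v)$.

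The words $(c_v)$ and the entire first run are jointly independent of $\psi$. Two fixed distinct words have the same hash with probability $1/p$. So the runs differ with probability at most $2Le^{m/200}/p=o(1)$.

The hit rate on $\Theta_{\rm easy}$ is therefore at most $1/4$. By (4), some outcome of the experiment has $R(n)\ge R_{\rm high}(n)$. Theorem 2 applies to every outcome. ∎

Next we make $\Theta_{\rm easy}$ explicit. The *decisional Diffie–Hellman (DDH) assumption* concerns efficiently generated cyclic groups with efficient operations, a generator $g$, and a prime order $p$ of $\kappa$ bits. It states that no polynomial-time algorithm distinguishes $(g^a,g^b,g^{ab})$ from $(g^a,g^b,g^c)$ with non-negligible advantage, where $a,b,c$ are uniform in $\mathbb Z_p$.

We use the following known consequence [3]. Let $N$ be polynomial in $\kappa$, and write $g^M$ for the entrywise power. Then $g^M$ for a uniform invertible $M\in\mathbb Z_p^{N\times N}$ is indistinguishable in polynomial time from $g^{\nu\psi^\top}$ for independent uniform $\nu,\psi\in\mathbb Z_p^N$.

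**Theorem 5.** *Assume DDH, and let $m=100\kappa$. There is an efficiently samplable distribution over explicit $(L,K)$ feasible sets $\Theta$ and weight distributions $P$ with the following properties. Every $\Theta$ in its support satisfies $R^*(\Theta,n)\le R_{\rm low}(n)$. For every polynomial horizon $n\ge L/K$, on which $P$ depends, every polynomial-time agent has $\mathbb E\,R(n)\ge R_{\rm high}(n)$ for all large $\kappa$.*

*Proof.* Let $p$ be the order of the group, so that $p\le e^{m/100}$. Let $N=km$, and let $x(c)\in\{0,1\}^N$ be the indicator vector of $\{(i,c_i):i\in[k]\}$. Draw a uniform invertible $M$. The description consists of the group, $\phi$, $g^M$, and the pairs
$$y_v=\operatorname{syn}(c_v),\qquad Y_v=g^{Mx(c_v)}.$$
It defines $\mathcal H_v=\{c:\operatorname{syn}(c)=y_v,\ g^{Mx(c)}=Y_v\}$. Membership is decidable in polynomial time from $g^M$, so the feasible set is explicit by Lemma 1. Since $M$ is invertible, $\mathcal H_v=\{c_v\}$. The feasible set is thus $\Theta_{\rm easy}$, and Theorem 2 applies.

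Consider the following distinguisher. Given $g^M$, it draws $\phi$, the words and the labels, and computes the description. It simulates the agent for $n$ steps, stopping with output $0$ if the agent chooses more than $K$ items. It outputs $1$ if the selection at the root in a random step is $B(c_{\rm root})$. This takes polynomial time.

If $M$ is invertible, the output is $1$ with probability equal to the hit rate. If $M=\nu\psi^\top$, then $Y_v=g^{\nu\operatorname{hash}(c_v)}$. The description is then a randomized function of the tables and tags, and by (★) the output is $1$ with probability at most $1/8+o(1)$. By DDH, the two probabilities differ by $o(1)$. Now (4) completes the proof. ∎

Recognizing the easy feasible sets is hard under a worst-case assumption.

**Theorem 6.** *A randomized polynomial-time algorithm maps each Boolean formula to an explicit $(L,K)$ feasible set $\Theta$ such that:*

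- *if the formula is unsatisfiable, then $R^*(\Theta,n)\le R_{\rm low}(n)$ for all $n$;*
- *if it is satisfiable, then with probability $1-o(1)$, $R^*(\Theta,n)\ge R_{\rm high}(n)$ for all $n\ge L/K$.*

*Proof.* Add unused variables so that the number of variables $\kappa$ is large and at least the length of the formula. Let $m=100\kappa$ and $p=2^\kappa$, and identify $\mathbb Z_p$ with the assignments. Draw random tables and let
$$\mathcal H_v=\{c:\operatorname{syn}(c)=0,\ \operatorname{hash}(c)\text{ satisfies the formula}\}.$$
Membership is decidable in polynomial time, so $\Theta(\mathcal H)$ is explicit by Lemma 1. If the formula is unsatisfiable, every $\mathcal H_v$ is empty and Theorem 2 applies. Otherwise, every $\mathcal H_v$ contains a tag class, and Theorem 3 applies whenever the tables are proper. ∎

## 7 Related Work

CombUCB1 is due to Gai et al. [12]. Its analysis was improved by Chen et al. [6] and made tight by Kveton et al. [18]. Mirror descent attains $O(\sqrt{KLn})$ regret [1]. Ye et al. [22] removed the dependence on $\log n$ with an index algorithm, and Kim et al. [16] reduced the number of oracle calls. These guarantees are compared with the lower bound for the worst feasible set of a given size. Theorem 1 is consistent with them, because its benchmark is the minimax regret of the given set.

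For independent weights, ESCB has a better gap-dependent bound than CombUCB1 [7, 10], but maximizing its index is NP-hard. Cuvelier et al. [8, 9] obtained polynomial-time alternatives on feasible sets that admit budgeted linear maximization. Hardness of an index is a statement about one algorithm, whereas our lower bounds cover all efficient algorithms.

Hazan and Koren [13] proved oracle lower bounds for adversarial prediction with experts. The closest work to ours is that of Brukhim et al. [4]. They construct a class of reward functions with efficient maximization and estimation, for which bandit learning is hard unless $\mathrm{RP}=\mathrm{NP}$. Their rewards encode a formula, and an informative action is hidden at its satisfying assignment. In our setting the rewards are linear and the upper bound must hold for every $P$, so the structure has to come from the feasible set alone. Our separation concerns the coefficient of $\sqrt n$, and its exponent is optimal.

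Our proofs borrow several ideas. That an optimal value can be easier to estimate than an optimal action is to find appears in Kong et al. [17], and Maiti et al. [19] use this idea in linear bandits. Recursive subsampling goes back to sparse sampling [15], and the phases of $\texttt{Select}$ follow accept–reject algorithms [5]. Publishing a syndrome so that a secret can be recovered from a nearby input is the secure sketch of Dodis et al. [11]. Lemma 6 is in the spirit of Fourier proofs of leakage resilience [2]. The switch between invertible and rank-one matrices is the lossy-function technique of Peikert and Waters [21].

## 8 Extensions

The planted instances have independent Bernoulli weights. So Theorems 2 to 6 remain true when $P$ is restricted to product distributions. The matching bound on the price of CombUCB1 uses dependent weights, through Proposition 1.

Lemma 4 does not charge for exploration. Therefore, the same proofs apply to an agent that explores for $n$ steps and then recommends one solution. An agent that knows the special selections achieves expected gap at most $R_{\rm low}(n)/n$, by recommending its solution from a random step. An efficient agent can be forced to have expected gap at least $R_{\rm high}(n)/n$.

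## 9 Conclusions

The minimax regret of an $(L,K)$ feasible set lies between $K\sqrt n$ and $\sqrt{KLn}$, up to logarithmic factors. We showed that both ends are nearly attained, that it is NP-hard to tell them apart, and that efficient algorithms can be held at the upper end when the truth is at the lower end. An exact offline solver therefore does not suffice for optimal learning on a given feasible set, and no efficient algorithm improves the exponent of $L/K$ in the price of CombUCB1.

Several questions remain. Our feasible sets have $K$ of order $L^{3/4}$, so the price is $L^{1/8-\varepsilon}$ in terms of $L$. We do not determine the worst price for smaller $K$, or as a function of $L$ alone. We do not know whether Theorem 5 follows from a worst-case assumption. Finally, our feasible sets are designed for the proof, and our lower bounds make no claim about paths, matchings or matroids.

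## A Proofs of Main Lemmas

### A.1 Proof of Lemma 2

**The routine is well defined.** A phase accepts at most $r-1$ families and never deletes one of the $r$ with the largest estimates. So $1\le r\le|U|$ always holds, and $gr\le2b$. There are at most $1+\log_4n\le\lambda$ phases, each of length at most $t/(2\lambda)$. So Step 3 lasts at least $t/2$ steps.

**The sample is balanced.** For fixed $x$, the variable $|S\cap U_x|$ is hypergeometric with mean $\nu=r|U_x|/|U|$. Chernoff bounds remain valid for sampling without replacement [14]. They bound the upper tail at $y\ge\nu$, and the lower tail at $y\le\nu$, by
$$\exp\big(-y\log(y/\nu)+y-\nu\big)\le\exp\big(-(\sqrt y-\sqrt\nu)^2\big).$$
There are at most $b$ distinct nonempty sets $U_x$. So (3) fails with probability at most $2be^{-\lambda}$.

From now on, assume (3) and that all calls are $\sigma$-accurate. Write $\mu_i=\mu(\mathcal F_i)$, and let $\operatorname{top}_r(U)$ be the sum of the $r$ largest values in $U$.

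**Invariant.** Whenever the loop condition is checked,
$$s\,\mu(\mathcal F)=\sum_{i\in I}\mu_i+\operatorname{top}_r(U),\qquad\max_{i\in U}\mu_i-\min_{i\in U}\mu_i\le\delta:=\frac{12\sigma}{\sqrt\theta}. \tag{5}$$
This is true initially. In a phase, $\hat\mu_{(r)}$ is within $\sigma/\sqrt\theta$ of the true $r$-th largest value in $U$. Accepted families are thus strictly above that value and deleted families are strictly below it, which preserves the equality. The remaining values are within $3\sigma/\sqrt\theta$ of $\hat\mu_{(r)}$. This gives the inequality once $\theta$ is multiplied by four.

When the loop ends, either $\theta>t(s/b)^2$ or $\theta>tr/(4b\lambda)$. So the final $\delta$ satisfies
$$\delta\le\frac{12\,b\,\sigma}{s\sqrt t}\qquad\text{or}\qquad\delta\le24\sigma\sqrt{\frac{b\lambda}{rt}}. \tag{6}$$

**Loss.** By (5), $s$ times the loss of $\texttt{Select}$ is at most the total loss of its calls plus $r\delta$ per step. In one phase, we have $\sqrt\theta\le s\sqrt t/b$, and there are three contributions:

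- the at most $2b$ calls in $U$ lose at most $2bm\sigma\sqrt\theta\le2sm\sigma\sqrt t$;
- the calls in $I$ lose at most $sm\sigma\sqrt t$;
- the per-step terms sum to $g\theta r\delta\le24b\sigma\sqrt\theta\le24s\sigma\sqrt t$.

In Step 3, the calls lose at most $sm\sigma\sqrt t$. By (6), $r\le s$ and $b\le2ms$, the per-step terms sum to at most $tr\delta\le24\lambda sm\sigma\sqrt t$. Adding everything and dividing by $s$, the loss is at most $52\lambda m\sigma\sqrt t$.

**Estimate.** The integral in Step 4 is a combination of the order statistics of $(\hat\mu_i)_{i\in S}$, with nonnegative coefficients that sum to $r$. So replacing every $\hat\mu_i$ by $\mu_i$ changes the bracket in Step 4 by at most $s\sigma\sqrt{2/t}$.

Let $N(x)=|U_x|$ and $\hat N(x)=|U|\,|S\cap U_x|/r$. Then $\operatorname{top}_r(U)=\int_0^1\min(r,N(x))\,dx$. By (5), the remaining error of the bracket is at most
$$\int_0^1\big|\min(r,\hat N(x))-\min(r,N(x))\big|\,dx\le\delta\min\big(r,\,2\sqrt{b\lambda}\big). \tag{7}$$
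Indeed, the integrand is at most $r$ and vanishes outside an interval of length $\delta$. Moreover, (3) gives $\big|\sqrt{\hat N}-\sqrt N\big|\le\sqrt{b\lambda/r}$, and the map $y\mapsto\min(r,y^2)$ is $2\sqrt r$-Lipschitz.

We now use $b^3\le27s^4$. In the first case of (6), the right side of (7) is at most
$$\frac{24\,b^{3/2}\sqrt\lambda\,\sigma}{s\sqrt t}\le\frac{125\,s\lambda\sigma}{\sqrt t}.$$
In the second case, we bound the minimum by the geometric mean $\sqrt{2r}\,(b\lambda)^{1/4}$ and obtain
$$\frac{34\,(b\lambda)^{3/4}\sigma}{\sqrt t}\le\frac{125\,s\lambda\sigma}{\sqrt t}.$$
After division by $s$, the total error is at most $130\lambda\sigma/\sqrt t$. ∎

### A.2 Proof of Lemma 4

**Likelihood ratios.** Fix the record of samples taken so far. For a node $v$, let $\ell_v^1$ and $\ell_v^0$ be the probabilities of the values recorded below $v$ when $v$ is good and bad, with the sampled leaves treated as fixed. Let $\Lambda_v=\ell_v^1/\ell_v^0$. The choices of a strategy contribute the same factor under all labelings, so this likelihood ratio is also correct for adaptive sampling.

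For an internal node $v$, define in terms of its children
$$X_{i,a}=\Lambda_{(0,i,a)}\Lambda_{(1,i,a)},\qquad Z_i=\frac1m\sum_{a=1}^mX_{i,a},\qquad\pi_i(a)=\frac{X_{i,a}}{mZ_i}.$$
Let $\pi$ be the product of the $\pi_i$, and let $\operatorname{unif}$ denote the uniform distribution. Given $z_v=z$, the likelihood of the record is proportional to $\pi(z)$. Therefore
$$\Lambda_v=\frac{\pi(\operatorname{tag}=\tau_v)}{\operatorname{unif}(\operatorname{tag}=\tau_v)}. \tag{8}$$

A node becomes *exposed* at the first time that $|\Lambda_v-1|>1/50$. Its row $i$ becomes *spoiled* at the first time that $\frac1m\sum_a|X_{i,a}-1|>1/8$. Both states are permanent. We use two facts.

**(F1)** One sample changes each $\Lambda_v$, $X_{i,a}$ and $Z_i$ by a factor in $[4/5,5/4]$. Indeed, a sample below $v$ multiplies both $\ell_v^0$ and $\ell_v^1$ by numbers in $[1/2,1/2+\eta]$, or both by numbers in $[1/2-\eta,1/2]$.

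**(F2)** An unspoiled row has $|Z_i-1|\le1/8$ and $\|\pi_i-\operatorname{unif}\|_1\le1/4$. So by (8) and Lemma 6, a node cannot be exposed unless more than $k/2$ of its rows are spoiled.

**Claim 1.** *Let $v$ be a bad node of height $j$. Consider any randomized strategy that takes a bounded, possibly random, number $N$ of samples below $v$. Then*
$$\Pr(v\text{ becomes exposed})\le\gamma_j\,\mathbb EN,\qquad\gamma_j=(102\eta)^2\Big(\frac{384}{km}\Big)^j.$$
*For $j\ge1$, the same bound holds for the event that more than $k/2$ rows of $v$ become spoiled.*

*Proof.* At a bad leaf, $\Lambda_v$ is a martingale with increments $\pm2\eta\Lambda_v$. Stop it when $v$ becomes exposed. Then
$$50^{-2}\Pr(v\text{ becomes exposed})\le\mathbb E(\Lambda_v-1)^2\le(2\eta\cdot1.02)^2\,\mathbb EN,$$
which is the claim for $j=0$.

Let $j\ge1$ and fix a row $i$. Stop the strategy when row $i$ becomes spoiled, if it has not stopped earlier. Let $N_i$ be the number of samples taken below row $i$ by then.

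Let $Q$ be the law under which all children in row $i$ are bad and the other rows are unchanged. Since $v$ is bad, the entries of $z_v$ are independent and uniform. So the density of the true law of the stopped record with respect to $Q$ is $Z_i$. By (F1) and (F2), this density lies in $[1/2,2]$. Hence
$$\Pr(\text{row }i\text{ spoiled})\le2\,Q(\text{row }i\text{ spoiled}),\qquad\mathbb E_QN_i\le2\,\mathbb EN_i. \tag{9}$$

Let $J$ be the set of columns $a$ for which $(0,i,a)$ or $(1,i,a)$ is exposed by the stopping time. Under $Q$, each child in row $i$ is bad, and its subtree is independent of everything outside it. Samples outside that subtree can be regarded as internal randomness of the stopped strategy. The induction hypothesis thus applies to each of these children, and
$$\mathbb E_Q|J|\le\gamma_{j-1}\,\mathbb E_QN_i. \tag{10}$$

For $a\notin J$, we have $|X_{i,a}-1|\le1.02^2-1<1/16$. So if row $i$ is spoiled, then $\sum_{a\in J}(X_{i,a}+1)\ge m/16$ at the stopping time.

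Each $X_{i,a}$ is a martingale under $Q$, because it is the density of the law in which column $a$ of row $i$ is good. By (F1), it is at most $2$ when $a$ enters $J$. Optional stopping gives
$$\mathbb E_Q\sum_{a\in J}(X_{i,a}+1)\le3\,\mathbb E_Q|J|.$$
By Markov's inequality, $Q(\text{row }i\text{ spoiled})\le48\,\mathbb E_Q|J|/m$. Together with (9) and (10), this yields
$$\Pr(\text{row }i\text{ spoiled})\le\frac{192\,\gamma_{j-1}}m\,\mathbb EN_i.$$

We sum over the rows and use $\sum_iN_i\le N$. By Markov's inequality again, more than $k/2$ rows become spoiled with probability at most $\gamma_j\,\mathbb EN$. By (F2), this also bounds the probability of exposure. ∎

**The root.** Let $F$ be the event that at most $k/2$ rows of the root become spoiled. If the root is bad, Claim 1 and the choice of $\eta$ show that $F$ fails with probability at most
$$\gamma_DKn=(102\eta)^2\,768^D\,\frac{Kn}L\le\frac1{10}.$$
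On $F$, we have $\Lambda_{\rm root}\ge0.98$ by (F2). So when the root is good, $F$ has probability at least $0.98\cdot0.9=0.882$.

When the root is good, the posterior of $z_{\rm root}$ is $\pi$ conditioned on $\operatorname{tag}=\tau_{\rm root}$. On $F$, at least $k/2$ rows satisfy $\max_a\pi_i(a)\le1/2$, and Lemma 6 gives $\pi(\operatorname{tag}=\tau_{\rm root})\ge1/(2|G|)$. Every word then has posterior probability at most $2|G|\,2^{-k/2}\le2^{1-k/4}$. So the strategy succeeds with probability at most $0.118+2^{1-k/4}\le1/8$. ∎

## B Technical Lemmas

**Lemma 5.** *Random tables are proper with probability $1-o(1)$.*

*Proof.* First draw all entries independently and uniformly. For fixed $i$ and nonzero $(\beta,u)$, the $m$ terms in (1) are independent, with mean zero and modulus one. By Hoeffding's inequality for the real and imaginary parts, (1) fails with probability at most $4e^{-m/64}$. The union bound over all $i$, $\beta$ and $u$ gives $4kqp\,e^{-m/64}=o(1)$.

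Injectivity fails with probability at most $km^2/(2q)=o(1)$. So the conclusion remains true after conditioning on injectivity. ∎

**Lemma 6.** *Let the tables be proper. Let $\pi$ be a product distribution on $[m]^k$ such that $\|\pi_i-\operatorname{unif}\|_1\le1/4$ for at least $k/2$ rows. Then for every $\tau\in G$,*
$$\big|\,|G|\,\pi(\operatorname{tag}=\tau)-1\,\big|\le2^{-k/8}.$$

*Proof.* The characters of $G$ are indexed by $(\alpha,u)\in\mathbb Z_q^{6d}\times\mathbb Z_p$. Let $\beta_i=\sum_j\alpha_ji^j$. The expectation of the character at $\operatorname{tag}(c)$, for $c\sim\pi$, is
$$\prod_{i=1}^k\ \mathbb E_{a\sim\pi_i}\exp\Big(2\pi\sqrt{-1}\,\Big[\frac{\beta_i\phi(i,a)}q+\frac{u\psi(i,a)}p\Big]\Big).$$

Let $(\alpha,u)$ be nonzero. If $u\ne0$, then $(\beta_i,u)$ is nonzero in every row. If $u=0$, then $\beta_i$ is a nonzero polynomial in $i$ of degree less than $6d$, so it vanishes in fewer than $6d\le k/8$ rows.

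In both cases, at least $3k/8$ rows have $(\beta_i,u)\ne0$ and $\|\pi_i-\operatorname{unif}\|_1\le1/4$. By (1), each of their factors has modulus at most $1/2$. By Fourier inversion, the quantity in the lemma is at most $|G|\,2^{-3k/8}\le2^{-k/8}$. ∎
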